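# At Equal Information, Weak Specialists Form the Worst Ensembles up to 99% Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

Take any number of conditionally independent binary classifiers whose mutual informations with the true label add up to $\lambda$ bit. We prove that their optimal ensemble errs with probability at most
$$\max\left\{\tfrac12e^{-\lambda},\ \Phi\left(-\sqrt{2\lambda\ln 2}\right)\right\},$$
where $\Phi$ is the standard normal distribution function. This bound is best possible for every $\lambda$. The first term comes from specialists and the second from generalists. They cross at $\lambda^*\approx3.94$ bit, which corresponds to 99.03% accuracy. Below this threshold, specialists are exactly the worst among sufficiently weak symmetric classifiers of given information, although they maximize the information of the ensemble. Our bound determines the ensemble size needed for a target accuracy up to an additive constant. It also settles a question of Meyen et al. (2021): their bounds based on accuracy and information are not tight.

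## 1 Introduction

A clinic takes several independent images of a patient. A calibrated classifier turns each image into a diagnosis and a confidence, and the results are pooled optimally. Images are expensive, so the clinic wants to know in advance how many it needs.

Meyen et al. (2021) showed that the individual accuracies do not answer this question. At equal accuracy, the best ensembles consist of *specialists*, which are either certain or guessing. The worst consist of *generalists*, which always have the same confidence. To narrow the range, they also used the mutual information between the label and each classifier's output. They left open whether the resulting bounds (their Theorem 7) are tight. We ask: **How much ensemble accuracy does information guarantee, and which classifiers deliver the least?**

Generalists are the natural candidates. At equal individual information, they minimize both the ensemble information and the error exponent. Nevertheless, for weak classifiers this answer is wrong at every target accuracy up to 99%.

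**Our contribution** is the optimal lower bound on ensemble accuracy in terms of total information (Section 4). It holds for every ensemble size and for arbitrary, unequal classifiers. In Section 5 we identify the exact worst-case ensembles on both sides of the threshold and show how far the bounds of Meyen et al. are from tight.

In the language of hypothesis testing, we bound the total variation distance of product measures by the Jensen–Shannon divergences of their factors. Avital et al. (2026) determine this distance up to universal constant factors from the full marginals. Pensia et al. (2024) characterize the sample complexity of testing up to constant factors, and Richter et al. (2026) bound it through the Jensen–Shannon divergence. Our result gives the exact extremal function, whose change of regime is invisible up to constant factors. A comparable competition between discrete and Gaussian extremizers occurs in the Khintchine inequality (Haagerup, 1981).

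## 2 Setup, notation, and background

### 2.1 Individual classifiers

The label $Y\in\{-1,+1\}$ is uniform. A classifier $f$ produces an output $O$ with law $P$ if $Y=+1$ and law $Q$ if $Y=-1$. Its **margin** is
$$t=\Pr(Y=+1\mid O)-\Pr(Y=-1\mid O),$$
so its calibrated confidence is $(1+|t|)/2$. Write $\mathbb E_f$ for the average over the output and $H_2$ for the binary entropy. The error and the information are
$$\mathrm{err}_f=1-\mathrm{acc}_f=\tfrac12\mathbb E_f[1-|t|],\qquad I_f=I(Y;O)=\mathbb E_f\left[1-H_2\left(\tfrac{1+t}2\right)\right].$$

We call $f$ **symmetric** if $t$ and $-t$ have the same law. This is the assumption of Meyen et al. that confidence is independent of the label. A **specialist** is a symmetric classifier with $|t|\in\{0,1\}$. A **generalist** is a symmetric classifier with constant $|t|$.

### 2.2 Ensemble classifiers

The outputs of $f_1,\dots,f_k$ are mutually independent given $Y$. The ensemble $f_e=f_1\otimes\dots\otimes f_k$ sees all of them and makes the Bayes decision. We write $I_i=I_{f_i}$ and call $\lambda=\sum_iI_i$ the **total information**. An ensemble of specialists has error $\frac12\prod_i(1-I_i)$.

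## 3 Traditional guarantees

There are two standard ways to get from information to accuracy.

The first uses **information combining** (Land et al., 2005; Sutskover et al., 2005; Meyen et al., Proposition 9). Among symmetric classifiers with given $I_1,\dots,I_k$, generalists minimize $I_{f_e}$ and specialists maximize it. One then applies $\mathrm{err}_{f_e}\le\frac12(1-I_{f_e})$ (Hellman and Raviv, 1970). The first step is tight for generalists and the second for specialists, so their combination loses something.

The second uses the **Bhattacharyya parameter** $Z_f=\mathbb E_f\sqrt{1-t^2}$. Generalists maximize it at given information (Guillén i Fàbregas et al., 2013). This yields $\mathrm{err}_{f_e}\le\frac12\prod_iZ_{f_i}\le\frac12\,2^{-\lambda}$.

## 4 Total information determines the worst-case accuracy

Define
$$W(\lambda)=\max\left\{\tfrac12e^{-\lambda},\ \Phi\left(-\sqrt{2\lambda\ln 2}\right)\right\}.$$
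The two terms agree at a unique positive value $\lambda^*\approx3.94$. The first is larger for $0<\lambda<\lambda^*$.

**Theorem 1 (Information guarantees accuracy).** *Every ensemble with total information $\lambda$, symmetric or not, satisfies*
$$\mathrm{acc}_{f_e}\ge1-W(\lambda).$$
*The bound is best possible. As $k\to\infty$, it is approached by $k$ specialists of information $\lambda/k$ if $\lambda\le\lambda^*$, and by $k$ such generalists if $\lambda\ge\lambda^*$.*

Equivalently, for arbitrary probability measures and the Jensen–Shannon divergence in bits,
$$\mathrm{TV}\Big(\bigotimes_iP_i,\bigotimes_iQ_i\Big)\ge1-2W\Big(\sum_i\mathrm{JS}(P_i,Q_i)\Big).$$

The proof is in the Supplementary Material, Sections A–D. We pair each classifier with its mirror image. This bounds the error by that of a Poisson number of equally confident voters with the same expected total information. As their common confidence grows, their error first falls and then rises. Hence the worst case lies at one of the two ends.

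**Corollary 2 (Ensemble size up to an additive constant).** *Let $0<I<1$ and $0<\varepsilon<\frac12$, and define $\lambda_\varepsilon$ by $W(\lambda_\varepsilon)=\varepsilon$. The least $k$ such that all ensembles of $k$ classifiers with information $I$ have error at most $\varepsilon$ satisfies*
$$\lambda_\varepsilon/I-2\lambda_\varepsilon-1\le k\le\lceil\lambda_\varepsilon/I\rceil .$$

| Target accuracy | 90% | 95% | 99% | 99.9% |
|---|---|---|---|---|
| Bits required by $\frac12 2^{-\lambda}$ | 2.32 | 3.32 | 5.64 | 8.97 |
| Optimal value $\lambda_\varepsilon$ | 1.61 | 2.30 | 3.91 | 6.89 |

For classifiers with 70% accuracy and 0.26 bit, Meyen et al. need 13 images to guarantee 95% accuracy. Corollary 2 shows that 9 suffice, whatever the individual accuracy.

## 5 The worst and the best classifiers

### 5.1 The ranking of specialists and generalists reverses

Theorem 1 identifies the worst case in the limit. For weak classifiers, it is already exact in finite ensembles.

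**Theorem 3 (Exact worst-case ensembles).** *Fix $\lambda>0$ and consider symmetric classifiers.*

*(a) If $\lambda<\lambda^*$, there is $\delta>0$ such that $\sum_iI_i\le\lambda$ and $\max_iI_i\le\delta$ imply*
$$\mathrm{err}_{f_e}\le\tfrac12\prod_i(1-I_i).$$
*Specialists attain equality.*

*(b) If $\lambda>\lambda^*$, then for all sufficiently large even $k$, generalists have the largest error among all ensembles of $k$ classifiers with information $\lambda/k$ each.*

The proof is in Section E. For small total information, the best case is reversed too.

**Theorem 4 (Generalists are best at low information).** *Consider sequences of ensembles of symmetric classifiers with total information $\lambda$ and $\max_iI_i\to0$. The generalists' limit $\Phi(\sqrt{2\lambda\ln2})$ bounds $\limsup\mathrm{acc}_{f_e}$ for all such sequences if and only if $\lambda\le1/(2\ln2)$.*

The proof is in Section F. At $\lambda=1/(2\ln2)\approx0.72$ bit, the limiting accuracies range from 75.7% for specialists to 84.1% for generalists.

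### 5.2 The bounds based on accuracy and information are not tight

A classifier with information $\lambda/k$ has accuracy $(1+d)/2$, where $d$ can range from order $1/k$ to order $1/\sqrt k$. Away from these two ends, knowing the accuracy does not improve the limiting guarantee.

**Proposition 5 (Tight lower bound with known accuracy).** *Fix $\lambda>0$, and let $kd\to\infty$ and $kd^2\to0$. Consider ensembles of $k$ symmetric classifiers, each with accuracy $(1+d)/2$ and information $\lambda/k$. The infimum of their accuracies tends to $1-W(\lambda)$, and the supremum stays bounded away from $1$. In contrast, the lower and upper bounds in Theorem 7 of Meyen et al. tend to $\frac12$ and $1$.*

The proof is in Section G. For example, at $\lambda=\ln10$ their guarantee tends to 50%, while the true guarantee tends to 95%.

## 6 Discussion

Whether specialization helps depends on what is held fixed. At equal accuracy it always helps. At equal information, weak specialists give the most informative ensembles, but also the least accurate ones until the accuracy passes 99.03%.

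Theorem 1 holds for every $k$, but it is sharp only when $k$ is unrestricted. The thresholds on $\delta$ and $k$ in Theorem 3 are not explicit. We have not determined the exact worst case for a small number of strong classifiers.

# Supplementary Material

## A A transform for the ensemble error

Call $y=\operatorname{artanh}t$ the *level* of an output, and put
$$r=t^2,\quad z=\operatorname{sech}y,\quad L=\ln\cosh y,\quad j=yt-L,\quad D=j\cosh y,\quad \iota=j/\ln2,$$
with $z=0$ and $\iota=1$ at $y=\pm\infty$. Then $I_f=\mathbb E_f\,\iota$ and
$$\iota=\sum_{n\ge1}\omega_nr^n,\qquad \omega_n=\frac1{2n(2n-1)\ln2},\qquad\sum_n\omega_n=1.$$
In particular, $r/(2\ln2)\le\iota\le r$. Differentiation in $y$ gives $j'=yz^2$ and $D''-D=\operatorname{sech}y$.

We use the classical Hellinger transform
$$\varphi_f(\tau)=\mathbb E_f[ze^{i\tau y}]=\int(dP)^{(1+i\tau)/2}(dQ)^{(1-i\tau)/2}.$$
It is multiplicative under $\otimes$, and $|\varphi_f|\le Z_f$. Let $T$ be a standard Cauchy variable. Since $\mathbb Ee^{iTy}=e^{-|y|}$ and $ze^{-|y|}=1-|t|$,
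$$2\,\mathrm{err}_{f_e}=\mathbb E\prod_i\varphi_{f_i}(T).\tag{S1}$$
This is the known spectral representation of the minimum kernel (see Vedaldi and Zisserman, 2012).

Put $\psi_y(\tau)=1-z\cos\tau y\ge0$. Whenever $\varphi_f$ is real, as it is for symmetric $f$, we have $1-\varphi_f=\mathbb E_f\psi_y$. For fixed $\tau$, the ratio $\psi_y(\tau)/\iota(y)$ extends continuously to $y\in[0,\infty]$. Its values at the ends are $(1+\tau^2)\ln2$ and $1$. We need three further facts:
$$\mathbb Ee^{-x(1+T^2)}=2\Phi(-\sqrt{2x}),\tag{S2}$$
$$\tan(yT)\ \text{ has the same law as }\ T\tanh y,\tag{S3}$$
$$2\,\mathrm{err}_{f_e}-\mathbb E\exp\Big(-\sum_i\mathbb E_{f_i}\psi_y(T)\Big)\to0.\tag{S4}$$
The last holds for symmetric classifiers with bounded total information and $\max_iI_i\to0$.

Identity (S2) is Craig's formula and follows by differentiating in $x$. For (S3), take $y>0$. The variables $e^{2iyT}$ and $(1+itT)/(1-itT)$ lie on the unit circle. By Poisson's formula, both have $n$-th moment $e^{-2yn}$ for $n\ge0$, so their laws agree. For (S4), fix $\tau$. The numbers $v_i=\mathbb E_{f_i}\psi_y(\tau)$ are $O(I_i)$, so $\prod(1-v_i)-e^{-\sum v_i}\to0$. Bounded convergence finishes the argument.

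## B Pairing a classifier with its mirror image

Let $\bar f$ be $f$ with $P$ and $Q$ exchanged, and let $F=f\otimes\bar f$. Then $\varphi_F=|\varphi_f|^2$. Write $Z=Z_f$.

**Lemma S1 (Mirror pairs).**
$$|\varphi_f(\tau)|\le\exp\left(-\frac{\mathbb E_F\psi_y(\tau)}{1+Z^2}\right)\qquad\text{and}\qquad\frac{I_F}{1+Z^2}\ge I_f.$$

*Proof.* For $0<v\le Z$,
$$-\ln v\ge\tanh(-\ln v)=\frac{1-v^2}{1+v^2}\ge\frac{1-v^2}{1+Z^2}.$$
Taking $v=|\varphi_f(\tau)|$ gives the first claim.

Let $O,O'$ be the two outputs of $F$. Conditional independence gives $I_F=2I_f-I(O;O')$. So it suffices to show $I(O;O')\le(1-Z^2)I_f$. This is a known strong data processing inequality (see Polyanskiy and Wu, 2017), and we include a proof.

The joint law of $(O,O')$ has density $1+tt'$ with respect to the product of its marginals. In nats, therefore, $I(O;O')=\mathbb E\,u(t)$ with $u(v)=\mathbb E[(1+vt')\ln(1+vt')]$. Since $\mathbb Et'=0$, we have $u(0)=u'(0)=0$. Moreover,
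$$(1-v^2)u''(v)=\mathbb E\frac{(1-v^2)t'^2}{1+vt'}=1-\mathbb E\frac{1-t'^2}{1+vt'}\le1-Z^2,$$
by Cauchy–Schwarz and $\mathbb E[1+vt']=1$. As a function of $t$, $j$ vanishes to second order at $0$ and has second derivative $1/(1-t^2)$. Hence $u(t)\le(1-Z^2)j$. ∎

## C Poisson ensembles are worst at the ends

Define
$$G(y,w)=\mathbb Ee^{-w\psi_y(T)},\qquad g_\lambda(y)=G\big(y,\lambda/\iota(y)\big).$$
By Section A, $g_\lambda$ is continuous on $[0,\infty]$, with
$$g_\lambda(0)=2\Phi(-\sqrt{2\lambda\ln2}),\qquad g_\lambda(\infty)=e^{-\lambda}.$$
The ratio of these two values is $\mathbb E\exp(\lambda-\lambda(1+T^2)\ln2)$. It is strictly convex in $\lambda$, starts at $1$, initially decreases, and tends to infinity. This shows that $\lambda^*$ exists and is unique.

**Lemma S2 (A monotone difference).** *The function $1/L-1/D$ is nonincreasing in $y>0$.*

*Proof.* Use $L$ as the variable and denote its derivatives by dots. Then $\dot r=2(1-r)$ and $\dot D=e^La$, where
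$$a=\frac yt-L=1-\sum_{n\ge1}\frac{r^n}{2n(2n+1)}\in(0,1].$$
Termwise differentiation gives
$$b:=-\dot a=(1-r)\sum_{n\ge0}\frac{r^n}{2n+3}=\frac13-\sum_{n\ge1}\frac{2r^n}{(2n+1)(2n+3)},$$
$$b-\dot b=3(1-r)\sum_{n\ge0}\frac{r^n}{2n+5}=\frac35-\sum_{n\ge1}\frac{6r^n}{(2n+3)(2n+5)}.$$
Let $h=\dot D^{-1/2}$. Using $3b^2/a\ge3b^2\ge2b-\frac13$, we obtain
$$\frac{4a\ddot h}h=a+\frac{3b^2}a-2(b-\dot b)\ \ge\ \frac2{15}+\sum_{n\ge1}\frac{(28n^2-32n-15)\,r^n}{2n(2n+1)(2n+3)(2n+5)}.$$
Only the coefficient for $n=1$ is negative, and it equals $-19/210>-2/15$. So $h$ is convex, with $h(0)=1$. Bounding $h$ by its chord on $[0,L]$ gives
$$D=\int_0^Lh^{-2}\ge\frac L{h(0)h(L)}=L\sqrt{\dot D}.$$
Thus the derivative $-1/L^2+\dot D/D^2$ is nonpositive. ∎

**Lemma S3 (No interior maximum).** *For $\lambda>0$ and $0<y<\infty$,*
$$g_\lambda(y)<\max\{g_\lambda(0),g_\lambda(\infty)\}=2W(\lambda).$$

*Proof.* Put $x=\lambda\ln2$, $w=x/j$ and $m=wz=x/D$. By (S1), $G(y,w)$ is twice the error of a majority vote among a Poisson($w$) number of generalists of level $y$. The numbers of right and wrong votes are independent Poisson variables with means $\alpha=me^y/2$ and $\beta=me^{-y}/2$. Their difference $N$ satisfies
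$$p_n:=\Pr(N=n)=e^{-w}e^{ny}B_{|n|}(m),$$
where $B_n$ is the modified Bessel function of the first kind.

We have $G=2\Pr(N<0)+p_0$. Adding one vote shows $\partial_\alpha G=-(p_0+p_{-1})$ and $\partial_\beta G=p_0+p_1$. Differentiation in $y$ gives
$$(\alpha-\beta)'=(xt/j)'=-mL/D,\qquad e^y\beta'-e^{-y}\alpha'=-m.$$
Hence $g_\lambda'=e^{-w}m\,(B_0L/D-B_1)$. This has the same sign as
$$\Omega(m)-x\left(\frac1L-\frac1D\right),\qquad\text{where }\ \Omega(m)=\frac{m(B_0-B_1)}{B_1}.\tag{S5}$$

The standard integral representations give
$$B_0-B_1=\frac1\pi\int_0^\pi e^{m\cos\theta}(1-\cos\theta)\,d\theta,\qquad\frac{B_1}m=\frac1\pi\int_0^\pi e^{m\cos\theta}\sin^2\theta\,d\theta.$$
So $\Omega(m)$ is the mean of $1/(1+\cos\theta)$ under the density proportional to $e^{m\cos\theta}\sin^2\theta$. Its derivative in $m$ is the covariance of $1/(1+\cos\theta)$ and $\cos\theta$, which is negative.

Since $m$ decreases in $y$, Lemma S2 shows that (S5) is strictly increasing in $y$. Thus $g_\lambda$ strictly decreases and then strictly increases, where either phase may be empty. ∎

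## D Accuracy and ensemble size bounds

*Proof of Theorem 1.* We use symmetrization followed by Jensen's inequality, as in Esseen's (1966) treatment of concentration functions. Lemma S1 ensures that no information is lost in this step.

Assume $\lambda>0$. Let $\nu$ be the sum over $i$ of the laws of $|y|$ under $F_i=f_i\otimes\bar f_i$, with weights $1/(1+Z_{f_i}^2)$. Lemma S1 gives $\int\iota\,d\nu\ge\lambda$. Let $\mu$ be the probability measure proportional to $\iota\,d\nu$. By (S1), Lemma S1 and Jensen's inequality,
$$2\,\mathrm{err}_{f_e}\le\mathbb E\,e^{-\int\psi_y(T)\,d\nu}\le\mathbb E\,e^{-\lambda\int\psi_y(T)/\iota\,d\mu}\le\int g_\lambda\,d\mu.\tag{S6}$$
Lemma S3 bounds the right side by $2W(\lambda)$.

For sharpness, $k$ specialists have error $\frac12(1-\lambda/k)^k\to\frac12e^{-\lambda}$. The level of $k$ generalists tends to $0$, so their error tends to $g_\lambda(0)/2$ by (S4). ∎

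*Proof of Corollary 2.* The upper bound is Theorem 1. Suppose that $k$ classifiers always suffice.

If $\varepsilon=\frac12e^{-\lambda_\varepsilon}$, specialists force $k\ge\lambda_\varepsilon/(-\ln(1-I))\ge\lambda_\varepsilon/I-\lambda_\varepsilon$.

Otherwise, take $k'$ generalists, where $k'\in\{k,k+1\}$ is even. By (S1) and (S3),
$$2\varepsilon\ge\mathbb E\left(\frac{1-r}{1+rT^2}\right)^{k'/2}\ge\mathbb E\exp\left(-\frac{k'r(1+T^2)}{2(1-r)}\right).$$
Then (S2) and $r\le2I\ln2$ give $k'\ge2\lambda_\varepsilon\ln2\,(1/r-1)\ge\lambda_\varepsilon/I-2\lambda_\varepsilon$. ∎

## E Exact worst-case ensembles

Here all classifiers are symmetric, so we may take $F=f\otimes f$.

### E.1 Proof of Theorem 3(a)

Fix $\Lambda\in(\lambda,\lambda^*)$. For $\kappa\in[0,1]$, define the score $\eta=\iota+\kappa r(1-r)$.

**(1) A slightly larger score still works.** We claim that for some $\kappa>0$,
$$G\big(y,\Lambda/\eta(y)\big)\le e^{-\Lambda}\quad\text{for all }y\in(0,\infty].\tag{S7}$$
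Since $\mathbb E\cos yT=e^{-y}\le z$, we have $G(y,w)=e^{-w}(1+O(z^2))$ for bounded $w$. Also $1/\eta\ge2-\eta\ge1+(1-\iota)-z^2$, and $(1-\iota)/z^2\to\infty$ as $y\to\infty$. So (S7) holds beyond some $y_0$, for all $\kappa\le1$.

The left side of (S7) extends continuously to $(y,\kappa)\in[0,y_0]\times[0,1]$. At $\kappa=0$ it is strictly below $e^{-\Lambda}$, by Lemma S3 and $\Lambda<\lambda^*$. Compactness proves the claim. Fix such a $\kappa$.

For $0\le\theta\le1$, concavity gives $G(y,\theta w)\le G(y,w)^\theta$. The argument of (S6) therefore shows that
$$\int\eta\,d\nu\ge\Lambda'\ \text{ and }\ \Lambda'\le\Lambda\quad\Longrightarrow\quad\mathbb E\,e^{-\int\psi_y(T)\,d\nu}\le e^{-\Lambda'}.\tag{S8}$$

**(2) Weak pairs score at least as much as specialist pairs.** Let $I=I_f$, $H=1-I$ and $M_n=\mathbb E_fr^n$. By symmetry, $I(O;O')=\sum\omega_nM_n^2$. Thus
$$I_F=1-H^2-V,\qquad V=\sum_n\omega_n(M_n-I)^2.$$
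For fixed $r$, the variance $\sum\omega_n(r^n-\iota)^2$ is at most $r^2$. It is also at most $\sum\omega_n\min\{1,n^2(1-r)^2\}=O(1-r)$. Hence it is at most $c\,r^2(1-r)$ for an absolute constant $c$. The Minkowski and Cauchy–Schwarz inequalities give
$$V\le c\,\big(\mathbb E_f[r\sqrt{1-r}]\big)^2\le c\,M_1\,\mathbb E_f[r(1-r)].$$
The margin of $F$ is $(t+t')/(1+tt')$. With independent copies $t,t'$ of the margin of $f$, we get
$$\mathbb E_F[r(1-r)]=\mathbb E\frac{(t+t')^2(1-t^2)(1-t'^2)}{(1+tt')^3}\ge\frac{1-M_1}4\,\mathbb E_f[r(1-r)].$$
Since $M_1\le2I\ln2$, it follows that $\mathbb E_F\,\eta\ge1-H^2$ whenever $I\le\delta$, for small enough $\delta$.

**(3) Conclusion.** The inequality $v\le e^{(v^2-1)/2}$ with $v=|\varphi_f|/H$ gives
$$|\varphi_f|\le H\exp\left(\frac{1-H^2-\mathbb E_F\psi_y}{2H^2}\right).$$
Let $\nu$ sum the laws of $|y|$ under $F_i$ with weights $1/(2H_i^2)$, where $H_i=1-I_i$. Put $\Lambda'=\sum_i(1-H_i^2)/(2H_i^2)$. Step (2) gives $\int\eta\,d\nu\ge\Lambda'$. Also $\Lambda'\le\lambda/(1-\delta)^2\le\Lambda$ for small $\delta$. By (S1) and (S8),
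$$2\,\mathrm{err}_{f_e}\le e^{\Lambda'}e^{-\Lambda'}\prod_iH_i=\prod_i(1-I_i).\qquad∎$$

### E.2 Proof of Theorem 3(b)

Let $k=2n$ and $x=\lambda\ln2$. By (S1) and Hölder's inequality, it suffices to treat $k$ copies of one classifier $f$. Suppose that along a sequence $k\to\infty$, such an ensemble has a larger error than the generalists. Put
$$s=\tanh^2(y/2),\qquad S=\mathbb E_F[1-z],\qquad U=\mathbb E_F[(1-z)s].$$
Write $F_0,S_0,U_0$ for the corresponding objects of the generalist.

**(1) Reduction to two numbers.** By (S3) and $z=(1-s)/(1+s)$, the variable $\psi_y(T)$ has the law of $(1-z)(1+T^2)/(1+sT^2)$. For every $y$, the latter is nondecreasing in $T^2$.

For given marginals, the expectation of a convex function of a sum is largest when all summands are nondecreasing functions of one variable (Meilijson and Nádas, 1979). Finite approximation extends this to the average $\mathbb E_F$. Apply it to $v\mapsto(1-v)_+^n$, noting that $\varphi_F\ge0$. Jensen's inequality in $s$ then yields
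$$2\,\mathrm{err}_{f_e}\le J(S,U):=\mathbb E\left(1-\frac{S(1+T^2)}{1+(U/S)T^2}\right)_+^n.$$
Equality holds for generalists, because $|y|$ takes only one nonzero value under $F_0$.

**(2) Constraints.** We show
$$S\ge S_0,\qquad U-U_0\le\tfrac92(S-S_0).\tag{S9}$$
Let $K(y)=(\ln2-j(y))\cosh y$. Then $K-K''=\operatorname{sech}$ and $\int_{\mathbb R}K=\pi$. Combining $F$ with a generalist of level $|u|$ leaves conditional entropy $\operatorname{sech}u\;\mathbb E_F[zK(y-u)]$ in nats. Information combining (Section 3) therefore gives
$$\mathbb E_F[zK(y-u)]\le\mathbb E_{F_0}[zK(y-u)]\quad\text{for all }u\in\mathbb R.$$
Integrating over $u$ gives $S\ge S_0$. Next, integrate against the nonnegative weight
$$\rho(u)=\frac{12}\pi\left(\operatorname{sech}^2u-\frac14\right)^2=\frac2\pi\left(1-\frac{d^2}{du^2}\right)\operatorname{sech}^2u+\frac3{4\pi}.$$
The functions $\frac2\pi\operatorname{sech}*\operatorname{sech}^2$ and $\operatorname{sech}^2(y/2)$ agree, since both have Fourier transform $4\pi\tau/\sinh\pi\tau$. Hence $K*\rho=\frac74-s$. The identity $2zs=(1-z)(1-s)$ gives $\mathbb E_F[z(\frac74-s)]=\frac74-\frac94S+\frac12U$, and (S9) follows.

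**(3) Localization.** Since $\lambda>\lambda^*$, the continuous function $g_\lambda$ attains its maximum only at $0$. The generalists' error tends to $g_\lambda(0)/2$. So (S6) forces $\mu$, the $\iota$-weighted law of $|y|$ under $F$, to converge to the point mass at $0$.

We have $(1+Z^2)I_f\le I_F\le2I_f$ and $Z\to1$, so $nI_F\to\lambda$. Consequently $nS=nI_F\int(1-z)/\iota\,d\mu\to x$, and likewise $nU\to0$. The same limits hold for $S_0$ and $U_0$.

**(4) Conclusion.** Consider the segment $S'\in[S_0,S]$, $U'=U_0+\frac92(S'-S_0)$. Uniformly on it, $nS'\to x$ and $\sigma:=U'/S'\to0$. The derivative of $J$ along the segment is $-n/\pi$ times
$$\int_{\mathbb R}\left(1-\frac{S'(1+\tau^2)}{1+\sigma\tau^2}\right)_+^{n-1}\frac{1-(\frac92-2\sigma)\tau^2}{(1+\sigma\tau^2)^2}\,d\tau .$$
Since $x>\lambda^*\ln2>2.7$, eventually $(n-1)S'\ge2$. The first factor is then at most $e^{-(1+\tau^2)}$ where $\sigma\tau^2\le1$. The remaining region contributes $O(e^{-1/\sigma}\sigma^{-3/2})$. The integral thus converges uniformly to
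$$\int_{\mathbb R}e^{-x(1+\tau^2)}\left(1-\tfrac92\tau^2\right)d\tau=e^{-x}\sqrt{\pi/x}\left(1-\frac9{4x}\right)>0.$$
For large $k$, then, $J$ decreases along the segment. It is also nondecreasing in $U$. By (S9), $J(S,U)\le J(S_0,U_0)$, which contradicts our supposition. ∎

## F Best-case ensembles

*Proof of Theorem 4.* Let $x=\lambda\ln2>0$, let $\xi$ be normal with mean $0$ and variance $1/(2x)$, and put
$$A(y)=\mathbb E\frac{\cosh y-\cos y\xi}{1+\xi^2}.$$
Comparing the Cauchy and normal densities shows that
$$\mathbb E\left[e^{-x(1+T^2)}\big(j(y)(1+T^2)-\psi_y(T)\big)\right]\tag{S10}$$
is a positive multiple of $D(y)-A(y)$. We have $A''-A=e^{-y^2/(4x)}$. Both $A$ and $D$ vanish at $0$ together with their first derivatives. Hence
$$D(y)-A(y)=\int_0^y\sinh(y-u)\left(\operatorname{sech}u-e^{-u^2/(4x)}\right)du.$$

Suppose $x\le\frac12$. Since $\cosh u\le e^{u^2/2}$, (S10) is nonnegative for all $y$, and by continuity also for $y=\infty$. Put $\Psi=\sum_i\mathbb E_{f_i}\psi_y(T)$. Convexity of the exponential gives
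$$\mathbb Ee^{-\Psi}\ge\mathbb E\left[e^{-x(1+T^2)}\big(1+x(1+T^2)-\Psi\big)\right]\ge\mathbb Ee^{-x(1+T^2)}.$$
The bound follows from (S2) and (S4).

Suppose $x>\frac12$. Then (S10) is negative for some small $y>0$. Let each of $k$ classifiers carry a fraction $\theta$ of its information $\lambda/k$ at level $y$, and the rest at a level tending to $0$. By (S4), twice the error tends to
$$\mathbb E\exp\big(-(1-\theta)x(1+T^2)-\theta x\,\psi_y(T)/j(y)\big).$$
Its derivative at $\theta=0$ is negative, so a small $\theta>0$ beats the generalists. ∎

## G Known accuracy and information

*Proof of Proposition 5.* Put $I=\lambda/k$, so that $d^2/I\to0$ and $I/d\to0$. For large $k$, the intermediate value theorem gives two symmetric classifiers with $\mathbb E|t|=d$ and information $I$.

1. The first has $|t|=1$ with probability $w\in[0,d]$, and $|t|=(d-w)/(1-w)$ otherwise. The second value carries total information at most $kd^2\to0$. By (S4), the ensemble error tends to $\frac12e^{-\lambda}$.
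2. The second has $|t|=t_1\in[d,1]$ with probability $d/t_1$, and $t=0$ otherwise. Here $I/d\le t_1\le(2\ln2)I/d\to0$. By (S4), the ensemble error tends to $\Phi(-\sqrt{2\lambda\ln2})$.

Together with Theorem 1, these examples determine the limit of the infimum. For the supremum, information combining and Fano's inequality give $H_2(\mathrm{err}_{f_e})\ge(1-I)^k\to e^{-\lambda}$.

The lower bound of Meyen et al. is the accuracy of $k$ "less specialized" classifiers. Put $i_0=1-H_2(\frac{1+d}2)\le d^2$. By their Definition 6, the largest margin of such a classifier is
$$\frac{d(d-i_0)}{d(1-i_0)-(1-d)I}=d\,(1+o(1)).$$
The information of this ensemble is therefore $O(kd^2)\to0$, and its accuracy tends to $\frac12$.

Their upper bound uses the "more specialized" classifier, which has $|t|\in\{0,d,1\}$. By its construction, its confidence distribution is a mean-preserving spread of every admissible one. Compare $\mathbb E(|t|-d)_+$ with that of our second example. The probability $w_1$ of certainty then satisfies
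$$w_1(1-d)\ge d(1-d/t_1)\ge d(1-d^2/I).$$
Thus $kw_1\to\infty$, and the accuracy of this ensemble tends to $1$. ∎

## References

- Avital, A., Kontorovich, A., Vershynin, R., and Zou, G. (2026). Total variation distance between product distributions: an analytic proxy. arXiv:2609.21049.
- Esseen, C. G. (1966). On the Kolmogorov–Rogozin inequality for the concentration function. *Z. Wahrscheinlichkeitstheorie verw. Gebiete*, 5.
- Guillén i Fàbregas, A., Land, I., and Martinez, A. (2013). Extremes of error exponents. *IEEE Trans. Inf. Theory*, 59.
- Haagerup, U. (1981). The best constants in the Khintchine inequality. *Studia Math.*, 70.
- Hellman, M. and Raviv, J. (1970). Probability of error, equivocation, and the Chernoff bound. *IEEE Trans. Inf. Theory*, 16.
- Land, I., Huettinger, S., Hoeher, P. A., and Huber, J. (2005). Bounds on information combining. *IEEE Trans. Inf. Theory*, 51.
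- Meilijson, I. and Nádas, A. (1979). Convex majorization with an application to the length of critical paths. *J. Appl. Probab.*, 16.
- Meyen, S., Göppert, F., Alber, H., von Luxburg, U., and Franz, V. H. (2021). Specialists outperform generalists in ensemble classification. arXiv:2107.04381.
- Pensia, A., Jog, V., and Loh, P.-L. (2024). The sample complexity of simple binary hypothesis testing. arXiv:2403.16981.
- Polyanskiy, Y. and Wu, Y. (2017). Strong data-processing inequalities for channels and Bayesian networks. In *Convexity and Concentration*. Springer.
- Richter, O., Ben-Ari, A., Talpir, T., and Schneidman, E. (2026). Sample complexity bounds for the Jensen–Shannon divergence. arXiv:2607.06270.
- Sutskover, I., Shamai, S., and Ziv, J. (2005). Extremes of information combining. *IEEE Trans. Inf. Theory*, 51.
- Vedaldi, A. and Zisserman, A. (2012). Efficient additive kernels via explicit feature maps. *IEEE Trans. Pattern Anal. Mach. Intell.*, 34.
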